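\documentclass[letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proofsketch}{\noindent{\bf Proof sketch:}}{\hfill\rule{2mm}{2mm}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\ps}{p^{\mathsf{stat}}}
\newcommand{\up}{\underline{p}}
\newcommand{\uV}{\underline{V}}

\title{Online Learning in MDPs with a Few Adversarial Transition Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study episodic MDPs with bandit feedback in which an adversary chooses, for every episode, all the losses and $d$ of the transition probabilities. The other transitions are fixed and unknown. The vulnerable transitions can be crossed at every step, so existing regret bounds are exponential in the horizon $H$ or linear in the number of episodes $K$. We show that their true price is polylogarithmic. With $S$ states and $A$ actions, our algorithm has regret $\tilde O(H^2S^{3/2}A\,(CB)^{d/2}\sqrt K)$ against Markov policies, where $B=1+\frac{\ln K}{d}\ln(1+\frac{H}{\ln K})$. We also prove a lower bound of $\Omega((cB)^{d/2}\sqrt K)$; here $c,C$ are absolute constants. As a consequence, regret close to $\sqrt K$ with a polynomial prefactor is achievable if and only if $d=O(\ln H/\ln\ln H)$. Against history-dependent policies the price is polynomial, namely $H^{d/4+O(1)}$ up to logarithms. Finally, if the adversary controls the entire next-state distribution of $m$ state-action pairs, we obtain regret $\tilde O(H^{2+m/2}S^{3/2}A\sqrt K)$.
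\end{abstract}

\section{Introduction}

In an episodic MDP with adversarial losses and fixed dynamics, regret grows as $\sqrt K$ times a polynomial in the size of the MDP \citep{jin2020}. If the dynamics are adversarial as well, bandit feedback forces an exponential dependence on the horizon \citep{tian2021}. Many systems lie between these extremes. A network may have one unreliable link, or a factory floor one slippery patch, while everything else behaves the same from day to day.

\citet{slm2026} set out to capture such systems. They confine the adversary to $\Lambda$ time steps and obtain regret that is exponential in $\Lambda$ alone. A weak link, however, is a place rather than a time. A trajectory may reach it at any step and return to it many times, so a single link already gives $\Lambda=H-1$. Bounds for corrupted dynamics \citep{jin2023} do not help either, because one link that changes in every episode amounts to corruption of order $K$.

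We therefore limit the number of probabilities that the adversary controls, and place no limit on how often they are used. Before each episode the adversary resets the next-state distributions of $m$ vulnerable state-action pairs, which have $d$ free parameters in total. A distribution may also be shared by many pairs, as a slip probability is shared by the squares of a grid. Like \citet{slm2026}, we consider both the best Markov policy and the best history-dependent policy as benchmarks.

\medskip\noindent\textbf{Our contributions:}

\textbf{Markov regret.} Let
\begin{equation}\label{eq:B}
B=1+\frac{\ln K}{d}\,\ln\Big(1+\frac{H}{\ln K}\Big).
\end{equation}
In Section~\ref{sec:markov} we give an algorithm with Markov regret
\[
\tilde O\big(H^2S^{3/2}A\,(CB)^{d/2}\sqrt K\big).
\]
For every fixed $d$ this is $\tilde O(H^2S^{3/2}A\sqrt K)$. Each adversarial probability costs a factor of order at most $\sqrt{\ln H\ln K}$, and the polynomial does not depend on $d$. The same algorithm can replace $(CB)^d$ by $\binom{H+m}{m}$, which is useful when the vulnerable pairs have many successors.

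\textbf{A matching lower bound.} In Section~\ref{sec:lower} we show that regret $\Omega((cB)^{d/2}\sqrt K)$ is unavoidable. The two bounds agree up to $2^{O(d)}$ and a fixed polynomial in $S,A,H,\ln K$. Together they show that the adversary can be given $\Theta(\ln H/\ln\ln H)$ probabilities, and no more, if regret is to stay near $\mathrm{poly}(S,A,H)\sqrt K$.

\textbf{History-dependent regret.} In Section~\ref{sec:history} we show that the stronger benchmark costs $H^{d/4+O(1)}$ up to logarithms, again with bounds in both directions.

\subsection{Related Work}
\citet{abbasi2013} introduced adversarial transitions under full information. Under bandit feedback, the fully adversarial Markov regret scales as $\sqrt{A^HSK}$ \citep{tian2021,slm2026}, and the history-dependent regret as $\sqrt{(SA)^HK}$ \citep{wang2026}. These are the best earlier sublinear bounds that we know to apply to our model. For fixed dynamics, the minimax regret was recently settled \citep{li2026,zhang2026}. \citet{liu2025} bound the regret in general partly adversarial environments by a decision-estimation coefficient, which must then be evaluated for each model.

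If the parameters are drawn i.i.d., our model is a hidden-parameter MDP \citep{doshi2016}, that is, a latent MDP with a continuum of contexts. General bounds for latent MDPs are exponential in the number of contexts \citep{kwon2021,kwon2024}.

We build on the conditioned occupancy measures of \citet{slm2026}. Approximating binomial likelihoods by polynomials on cells of square-root width is the idea behind local moment matching \citep{han2018}. Our loss estimator is a local version of the least-squares estimator for linear bandits \citep{dani2007}, with weights taken from robust estimation of scatter \citep{maronna1976}. The Hellinger change of measure follows \citet{foster2021}. The lower bound uses the classical inversion of Cauchy matrices, whose numerical rank is known to be a product of two logarithms \citep{bt2017}.

\section{Preliminaries}

The MDP has state set $\mathcal S$, action set $\mathcal A$ and horizon $H$. We assume $S,A,H\ge2$ and $K\ge3$. We write $z=(h,s,a)$ for a step, state and action, $p(\cdot\mid z)$ for the next-state distribution, and $\ell(z)\in[0,1]$ for the loss.

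\textbf{Learner-environment interaction.} The adversary fixes transitions $p^k$ and losses $\ell^k$ for all $k\in[K]$ in advance. In episode $k$ the learner chooses a policy $\pi^k$, which may be history-dependent, and runs it from a fixed initial state. It sees only its trajectory $z^k_1,\dots,z^k_H$ and the losses along it.

\textbf{Partially adversarial dynamics.} There are $m$ \emph{sources}, and source $i$ has a finite set $O_i$ of at least two outcomes. Some triples $z$ are \emph{vulnerable}. Each of them is wired to a source $i(z)$ by an injection $F_z:O_{i(z)}\to\mathcal S$. The learner knows this wiring. For episode $k$ the adversary chooses distributions $\theta^k=(\theta^k_1,\dots,\theta^k_m)$ on the outcome sets, and
\[
p^k(F_z(o)\mid z)=\theta^k_{i(z)}(o)\quad\text{if $z$ is vulnerable},\qquad p^k(\cdot\mid z)=\ps(\cdot\mid z)\quad\text{otherwise}.
\]
The kernel $\ps$ is fixed and unknown. The number of adversarial probabilities is $d=\sum_i(|O_i|-1)$. In the basic example, each source is one state-action pair, vulnerable at every step, and its outcomes are the possible successors of that pair.

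\textbf{Regret.} Let $V_k^\pi$ be the expected total loss of $\pi$ in episode $k$. For a class $\Pi$ of policies,
\[
\R_K^{\Pi}=\E\sum_{k=1}^KV_k^{\pi^k}-\min_{\pi\in\Pi}\sum_{k=1}^KV_k^\pi .
\]
We write $\R_K^{\mathcal M}$ for the class of Markov policies and $\R_K^{\mathcal H}$ for the class of history-dependent policies. The value of a Markov policy is affine in each $\pi_h(\cdot\mid s)$, so one of the $A^{SH}$ deterministic Markov policies attains the minimum in $\R_K^{\mathcal M}$.

\textbf{Additional notation.} Let $\iota=\ln(HSAK)$. The letters $c$ and $C$ in bounds denote positive absolute constants, which may differ between statements. We use $0^0=1$.

\section{The challenge of repeated visits}\label{sec:challenge}

A policy has no fixed occupancy measure when the dynamics change. \citet{slm2026} restore a fixed object by conditioning on what happened at the adversarial steps. In our model it suffices to record how often each outcome occurred.

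\paragraph{Conditioned occupancy measure.} A \emph{condition} is a histogram $\alpha=(\alpha_{i,o})$ of nonnegative integers with sum less than $H$. The condition $\alpha_h$ at step $h$ counts the outcomes drawn before that step. The learner observes it, because the maps $F_z$ are injective.

Let $p$ be a kernel on the non-vulnerable triples, possibly sub-stochastic. Give each trajectory prefix that respects the wiring a weight: the product of its action probabilities under $\pi$ and its non-vulnerable transition probabilities under $p$. The conditioned occupancy measure $\mu^{p,\pi}(z,\alpha)$ is the total weight of the prefixes that end at $z$ with condition $\alpha$. It is nondecreasing in $p$, and
\begin{equation}\label{eq:com}
\Pr\nolimits^{p,\theta,\pi}[z_h=z,\ \alpha_h=\alpha]=\mu^{p,\pi}(z,\alpha)\,\varrho_\theta(\alpha),\qquad \varrho_\theta(\alpha)=\prod_{i,o}\theta_i(o)^{\alpha_{i,o}} .
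\end{equation}

Importance weighting on single conditions pays for every possible vector of visit counts. With $d$ binary sources there are about $H^d$ of them. We cannot simply merge similar conditions, for two reasons. The loss at $z$ is seen only if the trajectory reaches $z$, and this event can depend on every outcome. Also, $\sqrt K$ regret tolerates a bias of only $K^{-1/2}$ per episode.

\paragraph{Covers.} We keep the conditions distinct and exploit linear dependence among the functions $\theta\mapsto\varrho_\theta(\alpha)$. Globally these functions span a space of large dimension, even approximately. Locally they do not, and a given $\theta$ is relevant to few neighborhoods.

\begin{definition}\label{def:cover}
An \emph{$\epsilon$-cover} consists of a partition of the conditions into cells and a weight $\kappa(\alpha)>0$ for each condition. Each cell $\mathsf c$ also has a dimension $r_{\mathsf c}\ge1$, features $\phi(\alpha),\psi_{\mathsf c}(\theta)\in\mathbb R^{r_{\mathsf c}}$ and an envelope $U_{\mathsf c}(\theta)$. Writing $\bar\varrho_\theta=\varrho_\theta/\kappa$, we require for all $p,\pi,z,\theta$ and $\alpha\in\mathsf c$ that
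\begin{align}
&\textstyle\sum_{\alpha'\in\mathsf c}\kappa(\alpha')\,\mu^{p,\pi}(z,\alpha')\le1, \tag{C1}\\
&\bar\varrho_\theta(\alpha)\le U_{\mathsf c}(\theta), \tag{C2}\\
&|\bar\varrho_\theta(\alpha)-\langle\phi(\alpha),\psi_{\mathsf c}(\theta)\rangle|\le\epsilon\,U_{\mathsf c}(\theta). \tag{C3}
\end{align}
The \emph{local dimension} is $D=\sup_\theta\sum_{\mathsf c}r_{\mathsf c}U_{\mathsf c}(\theta)$. The \emph{total dimension} is $D_{\rm tot}=\sum_{\mathsf c}r_{\mathsf c}$.
\end{definition}

The following lemma is the core of the paper. It is proved in Appendix~\ref{app:cover}.

\begin{lemma}\label{lem:cover}
\emph{(i)} If $L=2\log_2(1/\epsilon)\ge d$, there is an $\epsilon$-cover with
\[
D\le\Big[C\Big(1+\frac Ld\ln\Big(1+\frac HL\Big)\Big)\Big]^d,\qquad D_{\rm tot}\le\big(C\sqrt H\,L/d\big)^d .
\]
\emph{(ii)} There is a $0$-cover with $D\le\binom{H+m}{m}$.
\end{lemma}

For one binary source, a cell fixes the number of draws up to a constant factor, and the empirical frequency up to a fraction of a standard deviation. The likelihoods in a cell share a factor that decays quickly in $\theta$. With that factor as a weight, the rest has a geometrically convergent Taylor series, so $r_{\mathsf c}=O(\ln(1/\epsilon))$. A given $\theta$ is close to $O(1)$ cells at each of the $O(\ln H)$ scales.

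\section{Markov Regret}\label{sec:markov}

Algorithm~\ref{alg:main} runs exponential weights over a finite policy class. It estimates losses by a separate regression in each cell, so an observed condition informs all conditions in its cell. Regression estimates can be large and negative, and clipping them could bias the benchmark upward. Instead we discount the conditions of high leverage. Since losses are nonnegative, this only lowers the value being estimated.

\begin{lemma}\label{lem:design}
Let $\bar\nu\ge0$ be weights on a finite set with features $\phi(\alpha)\in\mathbb R^r$, and let $\gamma>0$. There are discounts $w(\alpha)\in[0,1]$ and a kernel $T$ with $|T|\le1/\gamma$ such that
\[
\sum_{\alpha'}\bar\nu(\alpha')T(\alpha,\alpha')\phi(\alpha')=w(\alpha)\phi(\alpha)\quad\text{for all }\alpha,
\]
\[
\sum_{\alpha,\alpha'}\bar\nu(\alpha)\bar\nu(\alpha')T(\alpha,\alpha')^2\le r,\qquad
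\sum_\alpha\bar\nu(\alpha)(1-w(\alpha))\le\gamma r .
\]
\end{lemma}

We use two estimates of $\ps$. Let $N_k(z)$ and $N_k(z,s')$ be the visit and transition counts before episode $k$. Define
\[
\hat p_k(s'\mid z)=\frac{N_k(z,s')+1}{N_k(z)+S},\qquad
\beta_k(z)=\sqrt{\frac{\iota}{\max\{1,N_k(z)\}}}+\frac{S}{N_k(z)+S},
\]
and $\up_k(s'\mid z)=\max\{0,\hat p_k(s'\mid z)-\beta_k(z)\}$. The accurate estimate $\hat p_k$ describes the data. The sub-stochastic estimate $\up_k$ evaluates policies optimistically.

\begin{algorithm}[ht]
\caption{\texttt{Local-COM-EXP}}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} finite policy class $\Pi$, a cover, step size $\eta$.
\STATE \textbf{Initialization:} $\omega_1$ is uniform on $\Pi$, and $\gamma=2\eta H$.
\FOR{$k=1,\dots,K$}
\STATE Set $\bar\nu_k(z,\alpha)=\kappa(\alpha)\sum_\pi\omega_k(\pi)\mu^{\hat p_k,\pi}(z,\alpha)$ and $\nu_k^\pi(z,\alpha)=\kappa(\alpha)\mu^{\up_k,\pi}(z,\alpha)$.
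\STATE For every $z$, apply Lemma~\ref{lem:design} to $\bar\nu_k(z,\cdot)$ on each cell to get $w_{k,z}$ and $T_{k,z}$. Set $T_{k,z}=0$ across different cells.
\STATE Play $\pi^k\sim\omega_k$ and observe $z^k_h$, $\alpha^k_h$ and $\ell^k(z^k_h)$ for $h\in[H]$.
\STATE For every $\pi$, set $\hat V_k^\pi=\sum_h\ell^k(z^k_h)\sum_\alpha\nu_k^\pi(z^k_h,\alpha)\,T_{k,z^k_h}(\alpha,\alpha^k_h)$.
\STATE Update $\omega_{k+1}(\pi)\propto\omega_k(\pi)\exp\big(-\eta\hat V_k^\pi+(\eta\hat V_k^\pi)^2\big)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:general}
Let $\Pi$ be any finite class of policies, and put $\Upsilon=\ln|\Pi|+HS^2A\iota$. With a $K^{-2}$-cover of local dimension at most $D$, where $D\ge1$, and with $\eta=\sqrt{\Upsilon/(H^2SADK)}$, Algorithm~\ref{alg:main} satisfies
\[
\R_K^\Pi=O\Big(H\sqrt{SADK\Upsilon}+H^2S^{3/2}\sqrt{AK\iota}\Big).
\]
\end{theorem}

\begin{proofsketch}
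Suppose first that the trajectory were generated by $\hat p_k$. By (C3) and Lemma~\ref{lem:design}, the estimate $\hat V_k^\pi$ would be unbiased up to the discounts, the optimism of $\up_k$ and a negligible error. A cell contributes only $r_{\mathsf c}U_{\mathsf c}(\theta^k)$ to the second moment at each $z$. Thus the learner pays for the local dimension, although it does not know $\theta^k$.

Replacing $\hat p_k$ by the true kernel costs a second moment plus a squared Hellinger distance. The quadratic term in the update cancels the second moment of the benchmark policy. The squared distances sum to at most $HS^2A\iota$. The full proof is in Appendix~\ref{app:markov}.
\end{proofsketch}

\begin{theorem}\label{thm:markov}
With $B$ as in \eqref{eq:B}, there is an algorithm with
\[
\R_K^{\mathcal M}=O\left(H^2S^{3/2}A\sqrt{K\iota\,\min\Big\{(CB)^d,\ \tbinom{H+m}{m}\Big\}}\right).
\]
\end{theorem}
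\begin{proof}
Apply Theorem~\ref{thm:general} to the deterministic Markov policies, with the better of the covers in Lemma~\ref{lem:cover}. In part (i) we have $L=4\log_2K\in[\ln K,6\ln K]$, so $D\le(CB)^d$. If $L<d$, the trivial bound $HK\le H2^{d/8}\sqrt K$ replaces part (i).
\end{proof}

\section{Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $H\ge Cd$ and $K\ge(C\ln H)^{5d}$. There is an MDP with $d+3$ states, two actions, known $\ps$, and $d$ vulnerable pairs with two successors each, in which every learner has
\[
\R_K^{\mathcal M}\ge c\,(cB)^{d/2}\sqrt K
\]
for some sequence $(\theta^k,\ell^k)_{k\le K}$.
\end{theorem}

\begin{proofsketch}
The learner chooses how many times to cross each link. It sees an informative loss only if no crossing fails. The allowed numbers of crossings form a geometric grid with $J\approx\min\{H,\ln K\}/d$ points per order of magnitude, and hence $\Theta(B)$ points in all. By inverting a Cauchy matrix, the adversary correlates the loss with the failure rates so that exactly one of the $\Theta(B)^d$ choices has an advantage, and the others reveal nothing. The inversion shrinks the signal by a factor that depends exponentially on $Jd$ but only polynomially on $B^d$, which $K$ episodes can absorb. See Appendix~\ref{app:lower}.
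\end{proofsketch}

When $\ln K\ge H$ we have $B=\Theta(H/d)$. So the factor $\binom{H+m}{m}$ in Theorem~\ref{thm:markov} is also necessary, up to $2^{O(m)}$ and a fixed polynomial, in any prefactor that does not depend on $K$.

\begin{corollary}\label{cor:threshold}
Fix $\varepsilon\in(0,1/10)$, and let the adversary control at most $d(H)$ probabilities. Markov regret $\mathrm{poly}(S,A,H)K^{1/2+\varepsilon}$ is achievable if and only if $d(H)=O(\ln H/\ln\ln H)$.
\end{corollary}
\begin{proof}
Since $B\le(1+\frac{\ln K}{d})\ln(1+H)$ and $1+y\le e^{\varepsilon y}/\varepsilon$ for $y\ge0$, we have
\[
(CB)^{d/2}\le\big(C\ln(1+H)/\varepsilon\big)^{d/2}K^{\varepsilon/2}.
\]
This proves sufficiency. Conversely, suppose $d(H)\ln\ln H/\ln H\to\infty$ along a sequence. Apply Theorem~\ref{thm:lower} with $d=\min\{d(H),\lfloor\ln H\rfloor\}$ and $K=\lceil(C\ln H)^{5d}\rceil$. Then $SAH=K^{o(1)}$, and $B\ge\ln H$ for large $H$. The regret is therefore at least $K^{3/5-o(1)}$.
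\end{proof}

\section{History Dependent Regret}\label{sec:history}

A history-dependent policy can estimate each parameter to accuracy about $H^{-1/2}$ within the episode, and then act on the estimate. It thus distinguishes about $H^{d/2}$ contexts. Up to logarithms, this is the total dimension of the cover, and it determines the regret.

\begin{theorem}\label{thm:history}
There is an algorithm with
\[
\R_K^{\mathcal H}\le(C\iota)^{2d}H^{2+d/4}S^{3/2}A\sqrt K .
\]
If $H\ge4d$ and $K\ge H^{d/2}$, there is an MDP with $d+3$ states, two actions and $d$ vulnerable pairs with two successors each, in which every learner has, for some sequence,
\[
\R_K^{\mathcal H}\ge\frac3{16}\Big(\frac{H}{8d\ln(16d)}\Big)^{d/4}\sqrt K .
\]
\end{theorem}

The proof is in Appendix~\ref{app:history}.

\section{Discussion}

\textbf{Changes within an episode.} It is essential that $\theta^k$ stays fixed during the episode. Otherwise one binary source can simulate any adversarial MDP with two states and two actions. Replace each step by a block of constant length, and let fixed transitions deliver the learner to the source after a delay that encodes its state and action. The adversary then chooses the next state separately for each delay. The lower bound of \citet{tian2021} becomes $\Omega(\min\{K,2^{cH}\sqrt K\})$.

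\textbf{Computational considerations.} Algorithm~\ref{alg:main} enumerates the policy class, so our results are statistical. We do not know whether the polylogarithmic price is attainable in polynomial time. We also make no claim that the factor $H^2S^{3/2}A$ is optimal.

\textbf{Many successors.} For $m$ vulnerable pairs that can lead to every state, we prove a price of $H^{m/2}$, while our lower bound is polylogarithmic unless $K$ is very large. Whether the price against Markov policies is polylogarithmic in this case remains open.

\begin{thebibliography}{99}\small
\bibitem[Abbasi-Yadkori et~al.(2013)]{abbasi2013} Y.~Abbasi-Yadkori, P.~Bartlett, V.~Kanade, Y.~Seldin, and C.~Szepesv\'ari. Online learning in Markov decision processes with adversarially chosen transition probability distributions. \emph{NeurIPS}, 2013.
\bibitem[Auer et~al.(2002)]{auer2002} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 2002.
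\bibitem[Beckermann and Townsend(2017)]{bt2017} B.~Beckermann and A.~Townsend. On the singular values of matrices with displacement structure. \emph{SIAM J. Matrix Anal. Appl.}, 2017.
\bibitem[Dani et~al.(2007)]{dani2007} V.~Dani, T.~Hayes, and S.~Kakade. The price of bandit information for online optimization. \emph{NeurIPS}, 2007.
\bibitem[Doshi-Velez and Konidaris(2016)]{doshi2016} F.~Doshi-Velez and G.~Konidaris. Hidden parameter Markov decision processes: A semiparametric regression approach for discovering latent task parametrizations. \emph{IJCAI}, 2016.
\bibitem[Foster et~al.(2021)]{foster2021} D.~Foster, S.~Kakade, J.~Qian, and A.~Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
\bibitem[Han et~al.(2018)]{han2018} Y.~Han, J.~Jiao, and T.~Weissman. Local moment matching: A unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. \emph{COLT}, 2018.
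\bibitem[Jin et~al.(2020)]{jin2020} C.~Jin, T.~Jin, H.~Luo, S.~Sra, and T.~Yu. Learning adversarial Markov decision processes with bandit feedback and unknown transition. \emph{ICML}, 2020.
\bibitem[Jin et~al.(2023)]{jin2023} T.~Jin, J.~Liu, C.~Rouyer, W.~Chang, C.-Y. Wei, and H.~Luo. No-regret online reinforcement learning with adversarial losses and transitions. \emph{NeurIPS}, 2023.
\bibitem[Kwon et~al.(2021)]{kwon2021} J.~Kwon, Y.~Efroni, C.~Caramanis, and S.~Mannor. RL for latent MDPs: Regret guarantees and a lower bound. \emph{NeurIPS}, 2021.
\bibitem[Kwon et~al.(2024)]{kwon2024} J.~Kwon, S.~Mannor, C.~Caramanis, and Y.~Efroni. RL in latent MDPs is tractable: Online guarantees via off-policy evaluation. \emph{NeurIPS}, 2024.
\bibitem[Li and Tsuchiya(2026)]{li2026} M.~Li and T.~Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.
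\bibitem[Liu et~al.(2025)]{liu2025} H.~Liu, C.-Y. Wei, and J.~Zimmert. Decision making in hybrid environments: A model aggregation approach. arXiv:2502.05974, 2025.
\bibitem[Maronna(1976)]{maronna1976} R.~Maronna. Robust M-estimators of multivariate location and scatter. \emph{Ann. Statist.}, 1976.
\bibitem[Schlisselberg et~al.(2026)]{slm2026} O.~Schlisselberg, T.~Lancewicki, and Y.~Mansour. Online learning in MDPs with partially adversarial transitions and losses. arXiv:2602.09474, 2026.
\bibitem[Tian et~al.(2021)]{tian2021} Y.~Tian, Y.~Wang, T.~Yu, and S.~Sra. Online learning in unknown Markov games. \emph{ICML}, 2021.
\bibitem[Wang et~al.(2026)]{wang2026} Y.~Wang, K.~Ji, M.~Shi, and S.~Zou. Minimax optimal adversarial reinforcement learning. arXiv:2611.38536, 2026.
\bibitem[Zhang(2026)]{zhang2026} M.~Zhang. B$^2$OMD: Near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473, 2026.
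\end{thebibliography}

\appendix

\section{Covers}\label{app:cover}

\subsection{One coin}

\begin{lemma}\label{lem:coin}
Let $\delta=1/400$. The pairs $(x,y)$ of nonnegative integers can be partitioned into cells. Each cell has a scale $N\in\{0\}\cup\{(1+\delta)^l:l=0,1,\dots\}$, an anchor $\vartheta\in[0,1]$, and bounded functions $U,\psi_0,\psi_1,\dots$ on $[0,1]$, such that the following hold.
\begin{enumerate}
\item[(a)] Every $(x,y)$ in the cell satisfies $x+y\ge N$ and $\vartheta^x(1-\vartheta)^y>0$. There are coefficients $\phi_j(x,y)$ such that, for all $\theta\in[0,1]$,
\[
\frac{\theta^x(1-\theta)^y}{\vartheta^x(1-\vartheta)^y}=\sum_{0\le j\le N}\phi_j(x,y)\psi_j(\theta),\qquad|\phi_j(x,y)\psi_j(\theta)|\le2^{-j}U(\theta).
\]
\item[(b)] There are $O(\sqrt{N+1})$ cells of scale $N$. At every $\theta$, their envelopes $U(\theta)$ sum to $O(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
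The pair $(0,0)$ forms a cell of scale $0$, with $\phi_0=\psi_0=U=1$. We partition the other pairs with $x\le y$; those with $x>y$ are handled symmetrically. Put $n=x+y$, let $N$ be the scale with $N\le n<(1+\delta)N$, and put $\sigma=\sqrt{Nx/n}$. Two pairs share a cell if they have the same $N$ and the same $\lfloor\sigma/\delta\rfloor$.

\emph{Shape of a cell.} Let $x_0$ and $y_0$ be the smallest values of $x$ and $y$ in the cell. Put $n_0=x_0+y_0$ and $\vartheta=x_0/n_0$. A pair with $x=x_0$ has $x/n\le\vartheta$, and a pair with $y=y_0$ has $x/n\ge\vartheta$. Hence $\vartheta\le1/2$, and $\sqrt{N\vartheta}$ lies in the cell's $\sigma$-interval. We claim that throughout the cell
\begin{equation}\label{eq:shape}
x':=x-x_0\le6\delta x_0,\qquad y':=y-y_0\le6\delta y_0 .
\end{equation}
We have $x=\sigma^2n/N$. If $x_0=0$, then $\sigma<\delta$ throughout the cell, so $x=0$. Otherwise $\sigma\ge1/2$ throughout, so $x/x_0\le(1+\delta)(1+2\delta)^2\le1+6\delta$. Next, $y=n(1-\sigma^2/N)$. The last factor is at least $1/2$ and varies by at most $\delta\sqrt{2/N}$ in the cell. So $y/y_0\le(1+\delta)(1+3\delta)\le1+6\delta$, which proves \eqref{eq:shape}. It follows that
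\begin{equation}\label{eq:shape2}
N\le\frac{n^2}{N}\le2n_0,\qquad
\Big|\frac xn-\vartheta\Big|\le\frac{\delta}{\sqrt N}\Big(\sqrt{\frac xn}+\sqrt\vartheta\Big)\le3\delta\sqrt{\frac\vartheta N}.
\end{equation}

\emph{The expansion.} Put $t=\theta-\vartheta$ and $u=n_0(\sqrt\theta-\sqrt\vartheta)^2$. The ratio in (a) equals $W(\theta)Q(t)$, where
\[
W(\theta)=\frac{\theta^{x_0}(1-\theta)^{y_0}}{\vartheta^{x_0}(1-\vartheta)^{y_0}},\qquad
Q(\zeta)=\Big(1+\frac\zeta\vartheta\Big)^{x'}\Big(1-\frac{\zeta}{1-\vartheta}\Big)^{y'}.
\]
The first factor of $Q$ is absent if $\vartheta=0$. Let $\phi_j(x,y)$ be the coefficients of $Q$, whose degree is at most $6\delta n_0\le N$. Let $\psi_j(\theta)=t^jW(\theta)$. Relative entropy dominates squared Hellinger distance, so
\[
W(\theta)=e^{-n_0\,\mathrm{kl}(\vartheta,\theta)}\le e^{-u}.
\]

\emph{Growth of $Q$.} Let $t\ne0$, and let $\zeta$ be complex with $|\zeta|=2|t|$. We show that $\ln|Q(\zeta)|\le(1+u)/2$. Since $(\sqrt\theta+\sqrt\vartheta)^2\le6\max\{\vartheta,|t|\}$, we have $n_0t^2\le6u\max\{\vartheta,|t|\}$.

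If $|t|\ge\vartheta$, then $n_0|t|\le6u$. Using $\ln|1+w|\le|w|$ and \eqref{eq:shape},
\[
\ln|Q(\zeta)|\le2|t|\cdot12\delta n_0\le144\delta u .
\]
If $|t|<\vartheta$, then $n_0t^2/\vartheta\le6u$. Using $\ln|1+w|\le\mathrm{Re}\,w+|w|^2/2$,
\[
\ln|Q(\zeta)|\le2|t|\,\Big|\frac{x'}\vartheta-\frac{y'}{1-\vartheta}\Big|+2t^2\Big(\frac{x'}{\vartheta^2}+\frac{y'}{(1-\vartheta)^2}\Big).
\]
The second term is at most $24\delta n_0t^2/\vartheta\le144\delta u$. Because $x_0/\vartheta=y_0/(1-\vartheta)$, the first term equals
\[
\frac{2|t|\,|x-n\vartheta|}{\vartheta(1-\vartheta)}\le\frac{12\delta|t|n}{\sqrt{N\vartheta}}\le12\delta\sqrt{12u}\le21\delta(1+u),
\]
where we used \eqref{eq:shape2}. In both cases $\ln|Q(\zeta)|\le165\delta(1+u)\le(1+u)/2$.

Cauchy's estimate now gives $|\phi_j(x,y)t^j|\le2^{-j}e^{(1+u)/2}$, which also holds for $t=0$. This proves (a) with $U(\theta)=2e^{-u/2}$.

\emph{Counting.} The cells of scale $N$ correspond to disjoint $\sigma$-intervals of length $\delta$ that meet $[0,\sqrt N]$. Each interval contains $\sqrt{N\vartheta}$ for its cell, and $U(\theta)\le2\exp(-(\sqrt{N\theta}-\sqrt{N\vartheta})^2/4)$ by \eqref{eq:shape2}. This proves (b).
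\end{proof}

\subsection{Proof of Lemma~\ref{lem:cover}}

\emph{Reduction to coins.} Place the outcomes of source $i$ at the leaves of a heap-shaped binary tree with $2|O_i|-1$ nodes. Call its internal nodes coins; there are $d$ coins in all. A draw is a walk down the tree, in which coin $v$ has some bias $\theta_v\in[0,1]$. We set $\theta_v=0$ if $v$ is never reached. Conversely, any biases define a parameter $\theta$. A condition $\alpha$ determines the head and tail counts $(x_v,y_v)$ of each coin, and
\[
\varrho_\theta(\alpha)=\prod_v\theta_v^{x_v}(1-\theta_v)^{y_v}.
\]
Let $\tau_v\ge1$ be the height of $v$. Heights strictly decrease along a path, and the heights in a heap sum to less than its number of nodes. Therefore
\begin{equation}\label{eq:heap}
\sum_v2^{-\tau_v}(x_v+y_v)\le H,\qquad\prod_v2^{\tau_v}\le4^d .
\end{equation}

\emph{The cover for part (i).} Two conditions share a cell if, for every coin, their counts share a cell of Lemma~\ref{lem:coin}. Fix a nonempty cell $\mathsf c$, with scales $N_v$, anchors $\vartheta_v$ and envelopes $U_v$. The anchors define a parameter $\vartheta$. Set
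\[
\kappa(\alpha)=\varrho_\vartheta(\alpha),\qquad U_{\mathsf c}(\theta)=4^d\prod_vU_v(\theta_v).
\]
By \eqref{eq:com}, the sum in (C1) is a probability under $\vartheta$, so (C1) holds.

Multiplying the one-coin expansions writes $\bar\varrho_\theta(\alpha)$ as a sum over multi-indices $j$ with $j_v\le N_v$. Each term is a function of $\alpha$ times a function of $\theta$, and has absolute value at most $2^{-|j|}\prod_vU_v(\theta_v)$. This gives (C2). Take as features the terms with $|j|\le L$. Then (C3) follows from
\[
\sum_{|j|>L}2^{-|j|}\le2^{-L/2}(1-2^{-1/2})^{-d}\le4^d\epsilon .
\]

\emph{Dimensions.} Put $J=L/d\ge1$ and $X_v=2^{\tau_v}H/d$. Since $\mathbf 1\{|j|\le L\}\le e^{d-|j|/J}$,
\[
r_{\mathsf c}\le e^d\prod_v\big(1+\min\{N_v,J\}\big).
\]
By \eqref{eq:heap}, every nonempty cell has $1\le e^d\prod_ve^{-N_v/X_v}$. With Lemma~\ref{lem:coin}(b) this gives
\[
D\le C^d\prod_v\sum_{\text{scales }N}\big(1+\min\{N,J\}\big)e^{-N/X_v}.
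\]
The scale $0$ contributes $1$ to each sum. The other scales are geometric, so they contribute at most a constant times
\[
\int_0^\infty\frac{J}{J+y}\,e^{-y/X_v}\,dy=J\int_0^\infty\ln\Big(1+\frac yJ\Big)\frac{e^{-y/X_v}}{X_v}\,dy\le J\ln\Big(1+\frac{X_v}J\Big)\le2^{\tau_v}J\ln\Big(1+\frac HL\Big).
\]
Here we integrated by parts and then used concavity of the logarithm twice. By \eqref{eq:heap}, the bound on $D$ follows. Each coin uses $O(\sqrt H)$ cells, and $r_{\mathsf c}\le(2eJ)^d$, which gives the bound on $D_{\rm tot}$.

\emph{Part (ii).} Let each condition be its own cell. Let $\kappa(\alpha)$ be the number of ways to choose, for every source, a sequence of outcomes with the counts in $\alpha$. Fix one such choice. Its contribution to $\mu^{p,\pi}(z,\alpha)$ is the probability of an event in the environment whose sources output these sequences in order. So it is at most $1$, and (C1) holds. Take $r_{\mathsf c}=1$, $\phi=1$ and $\psi_{\mathsf c}(\theta)=U_{\mathsf c}(\theta)=\bar\varrho_\theta(\alpha)$. For each vector of draw counts, the numbers $\bar\varrho_\theta(\alpha)$ are products of multinomial probabilities and sum to $1$. There are at most $\binom{H+m}{m}$ such vectors. \qed

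\section{Markov Regret}\label{app:markov}

We prove Theorem~\ref{thm:general}. We may assume $K\ge SAD$, since otherwise its bound exceeds $HK$.

\subsection{General definitions}

Condition on the episodes before $k$. Let $P_k$ be the law of the trajectory in episode $k$, including the draw of $\pi^k$. Let $\hat P_k$ be its law when $\ps$ is replaced by $\hat p_k$. Write $\E_k$ and $\hE_k$ for the corresponding expectations, and let $\mathsf h_k^2=\sum(P_k^{1/2}-\hat P_k^{1/2})^2$. By \eqref{eq:com},
\begin{equation}\label{eq:law}
\hat P_k[z_h=z,\ \alpha_h=\alpha]=\bar\nu_k(z,\alpha)\,\bar\varrho_{\theta^k}(\alpha).
\end{equation}
The optimistic value of $\pi$ is
\[
\uV_k^\pi=\sum_{z,\alpha}\ell^k(z)\,\nu_k^\pi(z,\alpha)\,\bar\varrho_{\theta^k}(\alpha)\in[0,H].
\]
We write $\langle\omega_k,f\rangle=\sum_\pi\omega_k(\pi)f^\pi$. By (C1) and $\up_k\le\hat p_k$, every cell $\mathsf c$ satisfies
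\begin{equation}\label{eq:mass}
\sum_{\alpha\in\mathsf c}\nu_k^\pi(z,\alpha)\le1,\qquad\sum_{\alpha\in\mathsf c}\bar\nu_k(z,\alpha)\le1,\qquad\sum_\pi\omega_k(\pi)\nu_k^\pi\le\bar\nu_k .
\end{equation}

\subsection{Good event}

Let $G_k$ be the event that $|\hat p_k(s'\mid z)-\ps(s'\mid z)|\le\beta_k(z)$ for all $s'$ and all non-vulnerable $z$. It is determined before episode $k$. On it, $0\le\ps-\up_k\le2\beta_k$.

\begin{lemma}\label{lem:good}
We have $\Pr[G_k]\ge1-1/K$ and $\E\sum_k\mathsf h_k^2\le HS^2A\iota$.
\end{lemma}
\begin{proof}
If $N_k(z)=0$, then $\beta_k(z)\ge1$. Otherwise $\hat p_k$ is within $S/(N_k(z)+S)$ of the empirical frequency. Hoeffding's inequality, with a union bound over $z$, $s'$ and the count, gives failure probability at most $2HS^2AKe^{-2\iota}\le1/K$.

Next, $\mathsf h_k^2\le\mathrm{KL}(P_k\|\hat P_k)$. This divergence is the expected sum of $\ln(\ps/\hat p_k)$ over the non-vulnerable transitions of episode $k$. Fix $z$, which is visited at most once per episode, and let $N$ and $N_{s'}$ be its final counts. The product of $\hat p_k$ over its transitions is
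\[
\binom{N+S-1}{S-1}^{-1}\frac{\prod_{s'}N_{s'}!}{N!}\ \ge\ (K+1)^{-S}\prod_{s'}\ps(s'\mid z)^{N_{s'}} .
\]
So each $z$ contributes at most $S\iota$ on every sample path.
\end{proof}

\subsection{Estimator properties}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
Set $w=0$ and $T=0$ outside the support of $\bar\nu$, and work in the span of the features on the support. If this span is zero, take $w=1$ on the support and $T=0$. Otherwise let $g(t)=\int_0^t\min\{1,(\gamma y)^{-1/2}\}\,dy$, and minimize
\[
-\ln\det X+\sum_\alpha\bar\nu(\alpha)\,g\big(\phi(\alpha)^\top X\phi(\alpha)\big)
\]
over positive definite $X$. Since $g$ grows like $\sqrt t$, the objective tends to infinity as $\|X\|\to\infty$. It also does so as $X$ approaches a singular matrix. Hence a minimizer $X$ exists. Put $t_\alpha=\phi(\alpha)^\top X\phi(\alpha)$ and $w(\alpha)=g'(t_\alpha)$. Stationarity gives
\[
X^{-1}=\sum_\alpha\bar\nu(\alpha)w(\alpha)\phi(\alpha)\phi(\alpha)^\top,\qquad\text{and so}\qquad\sum_\alpha\bar\nu(\alpha)w(\alpha)t_\alpha\le r .
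\]
Define $T(\alpha,\alpha')=w(\alpha)w(\alpha')\,\phi(\alpha)^\top X\phi(\alpha')$. The identity in the lemma follows from the formula for $X^{-1}$. Since $w(\alpha)^2t_\alpha\le1/\gamma$, Cauchy--Schwarz gives $|T|\le1/\gamma$. Since $w\le1$, we have $\sum_{\alpha'}\bar\nu(\alpha')T(\alpha,\alpha')^2\le w(\alpha)t_\alpha$. Finally, $w(\alpha)<1$ implies $\gamma w(\alpha)t_\alpha=\sqrt{\gamma t_\alpha}>1$, so $1-w(\alpha)\le\gamma w(\alpha)t_\alpha$ in all cases. Summing the last two bounds against $\bar\nu$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:est}
Let $\xi=K^{-2}(1+1/\gamma)HSAD$. For all $k$ and $\pi$:
\begin{align*}
&\text{\emph{(a)} }\ |\hat V_k^\pi|\le H/\gamma, &&\text{\emph{(b)} }\ \hE_k\hat V_k^\pi\le\uV_k^\pi+\xi,\\
&\text{\emph{(c)} }\ \langle\omega_k,\uV_k-\hE_k\hat V_k\rangle\le\gamma HSAD+\xi, &&\text{\emph{(d)} }\ \langle\omega_k,\hE_k\hat V_k^2\rangle\le H^2SAD .
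\end{align*}
\end{lemma}
\begin{proof}
We drop $k$ and $\theta^k$ from the notation. Part (a) follows from \eqref{eq:mass} and $|T|\le1/\gamma$.

Let $\alpha\in\mathsf c$. Take the inner product of the identity in Lemma~\ref{lem:design} with $\psi_{\mathsf c}$, and apply (C3) on both sides. Using \eqref{eq:mass},
\[
\Big|\sum_{\alpha'\in\mathsf c}\bar\nu(z,\alpha')T_z(\alpha,\alpha')\bar\varrho(\alpha')-w_z(\alpha)\bar\varrho(\alpha)\Big|\le K^{-2}(1+1/\gamma)U_{\mathsf c}.
\]
Multiply by $\ell(z)\nu^\pi(z,\alpha)$ and sum. By \eqref{eq:law} and \eqref{eq:mass},
\[
\Big|\hE\hat V^\pi-\sum_{z,\alpha}\ell(z)\nu^\pi(z,\alpha)w_z(\alpha)\bar\varrho(\alpha)\Big|\le\xi .
\]
This proves (b). It also proves (c), since by (C2) and Lemma~\ref{lem:design},
\[
\sum_{z,\alpha}\bar\nu(z,\alpha)(1-w_z(\alpha))\bar\varrho(\alpha)\le\sum_{z,\mathsf c}\gamma r_{\mathsf c}U_{\mathsf c}\le\gamma HSAD .
\]
For (d), apply Cauchy--Schwarz over $h$ and then over $\alpha$. By \eqref{eq:law} and \eqref{eq:mass},
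\[
\langle\omega,\hE\hat V^2\rangle\le H\sum_{z,\mathsf c}U_{\mathsf c}\sum_{\alpha,\alpha'\in\mathsf c}\bar\nu(z,\alpha)\bar\nu(z,\alpha')T_z(\alpha,\alpha')^2\le H^2SAD .\qedhere
\]
\end{proof}

\subsection{Regret bound}

Let $\pi^*\in\Pi$ be the best policy in hindsight. Then $\R_K^\Pi$ is the expectation of
\[
\underbrace{\sum_k\langle\omega_k,V_k-\uV_k\rangle}_{\textsc{Error}}
+\underbrace{\sum_k\langle\omega_k,\uV_k-\hE_k\hat V_k\rangle}_{\textsc{Bias1}}
+\underbrace{\sum_k\hE_k\big[\langle\omega_k,\hat V_k\rangle-\hat V_k^{\pi^*}\big]}_{\textsc{Reg}}
+\underbrace{\sum_k\big(\hE_k\hat V_k^{\pi^*}-V_k^{\pi^*}\big)}_{\textsc{Bias2}} .
\]

\begin{lemma}\label{lem:reg}
$\E[\textsc{Reg}]\le22\Upsilon/\eta+5\eta H^2SADK$.
\end{lemma}
\begin{proof}
Put $x=\eta\hat V_k^\pi$ and $f_k^\pi=x-x^2$. By Lemma~\ref{lem:est}(a), $|x|\le1/2$, so $|f_k^\pi|\le\frac32|x|<1$. The usual potential argument for exponential weights, with $e^{-f}\le1-f+f^2$, gives
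\begin{equation}\label{eq:hedge}
\sum_k\big(\langle\omega_k,f_k-f_k^2\rangle-f_k^{\pi^*}\big)\le\ln|\Pi| .
\end{equation}
Let $F$ be a function of the trajectory with $|F|\le3|x|$. We have
\[
P_k-\hat P_k=(P_k^{1/2}-\hat P_k^{1/2})^2+2\hat P_k^{1/2}(P_k^{1/2}-\hat P_k^{1/2}),
\]
so Cauchy--Schwarz gives
\[
|\E_kF-\hE_kF|\le\tfrac32\mathsf h_k^2+6\mathsf h_k(\hE_kx^2)^{1/2}\le\hE_kx^2+11\mathsf h_k^2 .
\]
This applies to $F=f_k^\pi$ and to $F=f_k^\pi-(f_k^\pi)^2$. Therefore
\[
\E_kf_k^{\pi^*}\le\eta\hE_k\hat V_k^{\pi^*}+11\mathsf h_k^2,\qquad
\E_k\big[f_k^\pi-(f_k^\pi)^2\big]\ge\eta\hE_k\hat V_k^\pi-5\eta^2\hE_k(\hat V_k^\pi)^2-11\mathsf h_k^2 .
\]
Take expectations in \eqref{eq:hedge}, and apply Lemma~\ref{lem:est}(d) and Lemma~\ref{lem:good}.
\end{proof}

\begin{lemma}\label{lem:error}
$\E[\textsc{Error}]\le12H^2S^{3/2}\sqrt{AK\iota}+H$.
\end{lemma}
\begin{proof}
On $G_k$, the process with kernel $\up_k$ is the true process, stopped at each non-vulnerable $z$ with probability
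\[
\sum_{s'}(\ps-\up_k)(s'\mid z)\le\min\{1,2S\beta_k(z)\}\le4S\sqrt{\frac{\iota}{\max\{1,N_k(z)\}}} .
\]
Stopping removes at most $H$ loss. On every sample path,
\[
\sum_{k,h}\max\{1,N_k(z_h^k)\}^{-1/2}\le3\sum_z\sqrt{N_{K+1}(z)}\le3H\sqrt{SAK}.
\]
The episodes in which $G_k$ fails contribute at most $H$ in expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Since $K\ge SAD$, we have $K\xi\le H+1/(2\eta)$. By Lemma~\ref{lem:est}(c), $\textsc{Bias1}\le2\eta H^2SADK+K\xi$. On $G_k$ we have $\uV_k^{\pi^*}\le V_k^{\pi^*}$, so Lemma~\ref{lem:est}(b) gives $\E[\textsc{Bias2}]\le K\xi+H$. Adding Lemmas~\ref{lem:reg} and~\ref{lem:error},
\[
\R_K^\Pi\le\frac{23\Upsilon}\eta+7\eta H^2SADK+12H^2S^{3/2}\sqrt{AK\iota}+4H .
\]
Substituting $\eta$ proves the theorem.
\end{proof}

\section{Lower Bound}\label{app:lower}

Fix integers $J\ge1$ and $M\ge2$. Define a grid by $n_1=J$ and $n_{j+1}=\lceil e^{1/J}n_j\rceil$ for $j<M$. Then $e^{1/J}\le n_{j+1}/n_j\le e^{2/J}$.

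\begin{lemma}\label{lem:cauchy}
For each $x\in[M]$ there is $\sigma_x:[M]\to[-1,1]$ such that, for all $y\in[M]$,
\[
\sum_{j=1}^M\sigma_x(j)\frac{n_j}{n_j+n_y}=\frac{e^{-10J}}4\,\mathbf 1\{y=x\}.
\]
\end{lemma}
\begin{proof}
Let $\Delta_j=\prod_{l\ne j}|n_l-n_j|/(n_l+n_j)$. Since $\int_0^\infty-\ln\tanh s\,ds=\pi^2/8$,
\[
\Delta_j\ge\prod_{t\ge1}\tanh^2\frac t{2J}\ge e^{-\pi^2J/2}\ge e^{-5J}.
\]
Consider the partial fraction expansion
\[
f(t)=\frac{2n_x}{t+n_x}\prod_{l\ne x}\frac{t-n_l}{t+n_l}=\sum_ja_j\frac{n_j}{t+n_j}.
\]
The residue at $-n_j$ gives $|a_j|=4n_x/((n_x+n_j)\Delta_j)\le4e^{5J}$. Moreover, $|f(n_x)|=\Delta_x$, and $f(n_y)=0$ for $y\ne x$. Take $\sigma_x(j)=a_je^{-10J}/(4f(n_x))$.
\end{proof}

\begin{lemma}\label{lem:lb}
Suppose $H\ge4dn_M$ and $K\ge(64M^3e^{20J})^d$. There is an MDP of the form in Theorem~\ref{thm:lower} in which every learner has $\R_K^{\mathcal M}\ge\frac1{23}(M/2)^{d/2}\sqrt K$ for some sequence.
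\end{lemma}
\begin{proof}
\emph{The MDP.} The states are $\mathsf{wait}$ (initial), $\mathsf{hub}$, $\mathsf{dead}$ (absorbing) and $v_1,\dots,v_d$. The actions are $0$ and $1$. The vulnerable pair $(v_i,1)$ leads to $\mathsf{dead}$ with probability $\theta_i$, and to $\mathsf{hub}$ otherwise. The pair $(v_i,0)$ leads to $\mathsf{dead}$.

The episode begins with $d$ windows of $2n_M+1$ steps each. At the first step of window $i$, $\mathsf{wait}$ leads to $v_i$; at all other steps it loops. At step $2n+1$ of the window, a learner at $\mathsf{hub}$ has crossed link $i$ exactly $n$ times. It moves to $\mathsf{wait}$ if $n=n_M$, or if $n$ is in the grid and it plays $0$. Otherwise it returns to $v_i$. The only losses occur at step $H$: they are $1/2$ at $\mathsf{dead}$ and $Y\in\{0,1\}$ at $\mathsf{wait}$.

A deterministic policy follows a single path until it dies. If it plays $0$ at some $v_i$ on this path, it never sees $Y$. Otherwise it is described by an \emph{arm} $y\in[M]^d$, meaning that it tries to cross link $i$ exactly $n_{y_i}$ times. Every arm is realized by a Markov policy.

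\emph{The adversary.} Episodes are i.i.d. Independently for each link $i$, with probability $1/2$ set $j_i=0$ and $\theta_i=0$. Otherwise draw $j_i$ uniformly from $[M]$ and $\theta_i\sim\mathrm{Beta}(1,n_{j_i})$, so that $\E[(1-\theta_i)^n\mid j_i]=n_{j_i}/(n_{j_i}+n)$. Put $\sigma_x(0)=0$ and
\[
\lambda=\frac{e^{-10J}}{8M},\qquad g=\frac14\sqrt{\frac{M^d}{2^{d+1}K}} .
\]
The assumption on $K$ gives $g\le\lambda^d/4$. In instance $x\in[M]^d$, given the indices and failure rates, $Y$ is Bernoulli with mean
\[
\tfrac12-g\lambda^{-d}\prod_i\sigma_{x_i}(j_i)\in[\tfrac14,\tfrac34].
\]
In the null instance its mean is $1/2$. By Lemma~\ref{lem:cauchy}, $\E[\sigma_{x_i}(j_i)(1-\theta_i)^{n_{y_i}}]=\lambda\mathbf 1\{y_i=x_i\}$. Hence arm $y$ has expected loss $1/2-g\mathbf 1\{y=x\}$ in instance $x$.

\emph{Information.} The trajectory of a policy has the same law in all instances. Arm $y$ survives with probability $q_y\ge2^{-d}$. Given survival, $Y$ has mean $1/2-g\mathbf 1\{y=x\}/q_y\in[1/4,1/2]$ in instance $x$. So the relative entropy of one episode's observations, from the null instance to instance $x$, is zero unless arm $x$ is played. In that case it is at most $4g^2/q_x\le2^{d+2}g^2$.

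We conclude as in \citet{auer2002}. Draw $x$ uniformly. By averaging over its randomness, we may assume that the learner is deterministic. Let $T_x$ be the number of plays of arm $x$. The chain rule, Pinsker's inequality and concavity give
\[
\frac1{M^d}\sum_x\E_xT_x\le\frac1{M^d}\sum_x\Big(\E_0T_x+Kg\sqrt{2^{d+1}\E_0T_x}\Big)\le\frac K{M^d}+\frac K4\le\frac{3K}4 .
\]
The expected regret against arm $x$ is thus at least $gK/4\ge\frac1{23}(M/2)^{d/2}\sqrt K$. Some fixed sequence has at least this regret.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $C$ so that $H\ge200d$ and $\ln K\ge200d+5d\ln\ln H$. Put
\[
H'=\min\{H,\ln K\},\qquad J=\Big\lfloor\frac{H'}{100d}\Big\rfloor,\qquad M=\Big\lfloor\frac J2\ln\frac H{4dJ}\Big\rfloor .
\]
Then $J,M\ge2$ and $n_M\le Je^{2M/J}\le H/(4d)$. Also
\[
\ln(64M^3e^{20J})\le26J+3\ln\ln H\le(\ln K)/d,
\]
so Lemma~\ref{lem:lb} applies. Finally,
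\[
M\ge\frac{H'}{800d}\ln\frac{25H}{H'}=\Omega(B),
\]
because $B\le1+H/d$ if $H\le\ln K$, and $B\le1+\frac{\ln K}d\ln\frac{2H}{\ln K}$ otherwise.
\end{proof}

\section{History Dependent Regret}\label{app:history}

\subsection{Upper bound}
We reduce to a finite policy class. Let $\epsilon_0=1/(HSAK)$. The cover in Lemma~\ref{lem:cover}(i) has $D\le(2CH)^d$ at every accuracy. Use it with $\epsilon=\epsilon_0(2CH)^{-d}$. Then $\epsilon D\le\epsilon_0$ and $d\le L=O(d\iota)$, so $D_{\rm tot}\le(C'\iota\sqrt H)^d$ for an absolute constant $C'$.

Fix a stochastic kernel $p$. Associate with each policy its occupancy function
\[
q^{p,\pi}(z,\theta)=\sum_\alpha\mu^{p,\pi}(z,\alpha)\varrho_\theta(\alpha)\in[0,1].
\]
By (C1) and (C3), it is within $\epsilon_0$, in sup norm, of a function in the span of the coordinates of $\mathbf 1\{z=z'\}\psi_{\mathsf c}(\theta)$. This span has dimension $n\le HSAD_{\rm tot}$. If some occupancy functions are pairwise more than $3\epsilon_0$ apart, their approximations are $\epsilon_0$-separated and lie in a ball of radius $2$. By comparing volumes, there are at most $(1+4/\epsilon_0)^n$ of them. Let $\Pi_p$ be a maximal set of policies with this separation.

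Let $\Pi$ be the union of the sets $\Pi_p$, as $p$ ranges over a net that approximates every row of every kernel to within $\epsilon_0$ in $\ell_1$. The net needs at most $(3/\epsilon_0)^{HS^2A}$ kernels, so
\[
\ln|\Pi|=O\big((HSAD_{\rm tot}+HS^2A)\iota\big).
\]
Given any policy $\pi$, choose $p$ in the net close to $\ps$, and then $\pi'\in\Pi_p$ close to $\pi$. In every episode,
\[
|V_k^\pi-V_k^{\pi'}|\le2H^2\epsilon_0+3HSA\epsilon_0\le5H/K .
\]
Hence $\R_K^{\mathcal H}\le\R_K^\Pi+5H$. Apply Theorem~\ref{thm:general} to $\Pi$, with the $K^{-2}$-cover of local dimension $(CB)^d\le(2C\iota^2)^d$. The case $4\log_2K<d$ is trivial, as in Theorem~\ref{thm:markov}. This proves the upper bound in Theorem~\ref{thm:history}. \qed

\subsection{Lower bound}
Let $n=\lfloor(H-1)/(2d)\rfloor\ge H/(4d)$. The states are $u_0$ (initial), $u_1$, $v_1,\dots,v_d$, and an absorbing state with loss $1$ at step $H$. At $v_i$, one action leads to the absorbing state. The other is vulnerable, and leads to $u_1$ with probability $\theta_i$ and to $u_0$ otherwise. From $u_0$ and $u_1$, fixed transitions follow a schedule that visits each $v_i$ exactly $n$ times; afterwards these states loop. At step $H$, action $a\in\{\pm1\}$ at $u_0$ or $u_1$ has loss $(1-\sigma_ka)/2$. All other losses are zero.

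Let $\mathcal G\subset[0,1]$ be a grid with spacing $s=\sqrt{2\ln(16d)/n}$ and $\lceil1/s\rceil\le\sqrt H$ points. In each episode, draw $\theta^k\in\mathcal G^d$ and $\sigma_k\in\{\pm1\}$ uniformly and independently. Every learner then has expected total loss at least $K/2$.

For $\theta\in\mathcal G^d$, let $Z_\theta=\sum_{k:\theta^k=\theta}\sigma_k$. Consider the history-dependent policy that completes the schedule, rounds the observed frequencies to a point $\hat\theta\in\mathcal G^d$, and plays the sign of $Z_{\hat\theta}$. By Hoeffding's inequality, $\hat\theta=\theta^k$ with probability at least $7/8$. Its total loss is therefore at most $K/2-\frac38\sum_\theta|Z_\theta|$.

Put $\rho=K/|\mathcal G|^d\ge1$. Then $\E Z_\theta^2=\rho$ and $\E Z_\theta^4\le4\rho^2$, so H\"older's inequality gives $\E|Z_\theta|\ge\sqrt\rho/2$. The expected regret is at least $\frac3{16}\sqrt{|\mathcal G|^dK}$, and $|\mathcal G|^2\ge H/(8d\ln(16d))$. This proves the lower bound in Theorem~\ref{thm:history}. \qed

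\end{document}
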